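# The Payoff Query Complexity of High-Precision Correlated Equilibria in Games with Cluster Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games whose players are partitioned into $M\ge2$ clusters. Each payoff is the sum of a known local term, determined inside the player's cluster, and an unknown global term, determined by the player's own action and the actions outside the cluster. We ask how many periods of noiseless play a central controller needs to find a correlated equilibrium. For exact equilibria, with payoffs of sufficiently large polynomial bit length, the answer is
$$D=\prod_{m=1}^M\Big(1+\sum_{k\in C_m}(A^k-1)\Big)$$
up to factors polynomial in the total number of actions. Here $C_m$ is the $m$-th cluster and $A^k$ is the number of actions of player $k$. The upper bound is deterministic, and the lower bound covers randomized procedures with outputs of any support. At inverse-polynomial precision, the known local payoffs can account for most of the cost. For a fixed number $M\ge3$ of clusters of $s$ two-action players and precision $s^{-cM}$, with $c$ an absolute constant, $O(s\log^M s)$ periods suffice when local payoffs vanish, whereas $\Omega((s/\log s)^{M-1})$ are needed in general.

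**Keywords:** Cluster structure, correlated equilibrium, cutting planes, payoff queries.

## 1 Introduction

Suppose the players of a repeated game are divided into clusters and collect two payoffs: *i) a local payoff*, a known function of the actions in their own cluster, and *ii) a global payoff*, an unknown function of their own action and the actions of the other clusters. Gharehshiran and Krishnamurthy [1] introduced this model. Building on regret matching [2,3], they gave an adaptive procedure whose empirical play approaches the correlated $\varepsilon$-equilibria [4], and observed in a three-player experiment that it converges faster than a procedure which ignores the clusters. This suggests a question: how does the number of periods needed to learn a correlated equilibrium depend on the partition itself?

**Main Results:** At constant precision, randomized regret-based methods need only polynomially many periods for every partition; see [6]. High precision is different. Babichenko and Barman [5] showed that deterministic algorithms need exponentially many payoff queries to find an exact correlated equilibrium of a general $K$-player game. Hart and Nisan [6] proved a $2^{\Omega(K)}$ bound for randomized algorithms, charging for the support of the output as well as for queries. They conjectured that this charge is unnecessary (their Open Problem 2). Neither work considers clusters. For a controller that observes noiseless payoffs, and at least two clusters, we prove the following.

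i) At exponentially fine precision, the number of periods is $D$ up to polynomial factors (Theorem 1). A cluster thus counts as one player with $1+\sum_k(A^k-1)$ actions, although it has $\prod_kA^k$ joint actions and may affect outsiders in an arbitrary way.

ii) For singleton clusters of two-action players, the lower bound is $\Omega(2^K/K)$, with success probability $2/3$ and no charge for support. This proves the conjecture of [6] with the optimal exponent.

iii) For a fixed number $M\ge3$ of large clusters of two-action players, local payoffs raise the cost at inverse-polynomial precision from nearly linear in the cluster size to nearly its $(M-1)$-st power (Theorem 2). This happens even though they never have to be learned.

The upper bounds follow the "ellipsoid against hope" scheme of Papadimitriou and Roughgarden [7], which rests on the existence proof of Hart and Schmeidler [8]. We use the pure-profile cuts of Jiang and Leyton-Brown [9]. Farina and Pipis [10] extend the scheme to polyhedral games with multilinear payoffs. These works assume access to expected payoffs; our step is to replace that access by few actual plays. The lower bounds borrow from [6] the idea of hiding the only profile at which the total regret is negative. They add a sharp hiding lemma, two embeddings of a grid into clusters, and a device that handles outputs of unrestricted support.

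**Context:** In the sensor networks that motivate [1], a network controller delivers the payoffs, the local sensing tasks are known, and interference between clusters must be discovered by operating the network. Our upper bounds let this controller choose the profiles. Our lower bounds apply to every procedure, centralized or not.

## 2 Cutting-Plane Learning with Cluster Structure

### 2.1 Game Model

The model has four components.

1) *Players and Clusters*: The players $1,\dots,K$ are partitioned into clusters $C_1,\dots,C_M$, with $M\ge2$.

2) *Actions*: Player $k$ chooses from $\{0,\dots,A^k-1\}$, with $A^k\ge2$. We write
$$N=\sum_kA^k,\qquad r=\sum_kA^k(A^k-1),\qquad D_m=1+\sum_{k\in C_m}(A^k-1),\qquad D=\prod_mD_m .$$
Also, $A_{\min}=\min_kA^k$ and $\bar A_m=\max_{k\in C_m}A^k\le D_m$.

3) *Payoffs*: For $k\in C_m$,
$$U^k(\mathbf a)=U^k_l(\mathbf a^{C_m})+U^k_g(a^k,\mathbf a^{-C_m}),\tag{1}$$
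where $\mathbf a^{C_m}$ lists the actions in $C_m$, including $a^k$, and $\mathbf a^{-C_m}$ lists the others. Both terms lie in $[-1,1]$. The game is *$b$-bit* if both are integer multiples of $2^{-b}$.

4) *Procedures*: A procedure knows the partition, the action sets and all local payoff functions. In each period it selects a profile, adaptively and possibly at random, and observes every player's realized payoff. It then announces an arbitrary distribution on profiles. Only periods are counted, not computation.

For $i\ne j$, define the regret
$$R^k_{ij}(\mathbf a)=\mathbb I\{a^k=i\}\,\big[U^k(j,\mathbf a^{-k})-U^k(\mathbf a)\big].$$
These numbers form a vector $R(\mathbf a)\in[-4,4]^r$.

### 2.2 Learning with Sparse Cluster Strategies

Let $Y$ be the probability simplex in $\mathbb R^r$. Regard $y\in Y$ as a list of transition rates $y^k_{ij}$ on each player's actions, and let $\sigma^k$ be a stationary distribution of the resulting chain. For every function $f$,
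$$\sum_{i\ne j}\sigma^k(i)\,y^k_{ij}\,[f(j)-f(i)]=0.\tag{2}$$
Let $L_m(\mathbf a^{C_m})$ be the contribution of the local payoffs of cluster $m$ to $\langle y,R(\mathbf a)\rangle$. This function is known.

By (1), no player's global payoff depends on a cluster-mate's action. Members of a cluster can therefore experiment simultaneously, and their actions can be correlated so as to use few joint actions.

**Algorithm 1:** *Cutting Planes with Sparse Cluster Strategies*

0) **Initialization:** Fix $0<\varepsilon\le1/2$ and set $Y_0=Y$. For $t=1,\dots,\lceil3r\ln(20/\varepsilon)\rceil$, repeat Steps 1–4. Stop early if $Y_{t-1}$ has zero $(r-1)$-dimensional volume.

1) **Weights:** Let $y$ be the centroid of $Y_{t-1}$. Compute the $\sigma^k$ and the $L_m$.

2) **Cluster Strategies:** For each $m$, consider the distributions on the joint actions of $C_m$ with marginals $\sigma^k$, $k\in C_m$. Let $\nu_m$ be a vertex of this polytope minimizing the mean of $L_m$, and let $S_m$ be its support.

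3) **Play:** For each $m$, each $\mathbf a^{-C_m}\in\prod_{m'\ne m}S_{m'}$ and each $j<\bar A_m$, play one period in which the outsiders use $\mathbf a^{-C_m}$ and every $k\in C_m$ uses $\min\{j,A^k-1\}$.

4) **Cut:** Choose $\mathbf a_t\in\prod_mS_m$ minimizing $\langle y,R(\mathbf a)\rangle$. Set
$$Y_t=\{y'\in Y_{t-1}:\langle y',R(\mathbf a_t)\rangle\ge3\varepsilon/4\}.$$

5) **Output:** Announce a distribution on the profiles $\mathbf a_t$ that minimizes the largest coordinate of the mean of $R$.

*Remark 1.* Subtracting the local payoffs from the observations of Step 3 gives $U^k_g(j,\mathbf a^{-C_m})$ for all $k$, all $j$ and all $\mathbf a\in\prod_mS_m$. Hence $R$ is known on $\prod_mS_m$, as Steps 4 and 5 require.

## 3 Learning Time and Complexity Analysis

### 3.1 Learning Time and Main Theorems

**Definition 1.** The set $\mathcal C_\varepsilon$ of correlated $\varepsilon$-equilibria consists of the distributions $\pi$ with $\mathbb E_\pi R^k_{ij}\le\varepsilon$ for all $k$ and $i\ne j$. For a given partition and action sets, $T(\varepsilon)$ is the least $T$ such that some procedure, in every game, plays at most $T$ periods and announces a member of $\mathcal C_\varepsilon$ with probability at least $2/3$. The quantity $T_0(\varepsilon)$ is defined likewise for games with zero local payoffs.

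Below, $c$ is a sufficiently large absolute constant and $\log$ has base 2.

**Theorem 1.** *Consider any partition into $M\ge2$ clusters.*

*(a) For $0<\varepsilon\le1/2$, Algorithm 1 announces a member of $\mathcal C_\varepsilon$ after at most*
$$\lceil3r\ln(20/\varepsilon)\rceil\sum_m\bar A_m\frac{D}{D_m}=O\big(MrD\log(1/\varepsilon)\big)$$
*periods. In $b$-bit games, a suitable choice of $\varepsilon$ yields a member of $\mathcal C_0$ after $O(Mr^2D(b+\log r))$ periods.*

*(b) For $0\le\varepsilon\le D^{-cN}$,*
$$T(\varepsilon)\ge T_0(\varepsilon)\ge\frac{D}{12NA_{\min}}.$$
*This holds even for $b$-bit games, provided $b\ge cN\log D$.*

Since $M\le N$, $r\le N^2$ and $\log D\le N$, the bounds match up to polynomial factors in $N$ whenever $b$ is a sufficiently large polynomial in $N$. For $M$ clusters of $s$ two-action players and $0<\varepsilon\le D^{-cN}$, the proof gives
$$\frac{(s+1)^{M-1}}{24M}\le T_0(\varepsilon)\le T(\varepsilon)\le O\big(M^2(s+1)^M\log(1/\varepsilon)\big).\tag{3}$$

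At coarser precision, $T$ and $T_0$ separate.

**Theorem 2.** *Consider $M\ge2$ clusters of $s\ge2$ two-action players.*

*(a) For $0<\varepsilon\le1/2$,*
$$T_0(\varepsilon)\le2M\lceil6Ms\ln(20/\varepsilon)\rceil\,\lceil\log(4/\varepsilon)\rceil^{M-1},$$
*and a deterministic procedure achieves this bound.*

*(b) For $0\le\varepsilon\le s^{-cM}$,*
$$T(\varepsilon)\ge\frac1{12M}\Big(\frac{s}{cM\log s}\Big)^{M-1}.$$

For fixed $M$ and $\varepsilon=s^{-cM}$, this says $T_0=O(s\log^Ms)$ and $T=\Omega((s/\log s)^{M-1})$. The mechanism is that local payoffs can penalize the strongly correlated joint actions which make exploration cheap.

*Remark 2.* The power of $\log(1/\varepsilon)$ in Theorem 2(a) is nearly optimal. Fix $M$, let $\varepsilon$ be small, and let $s\ge\log(1/\varepsilon)$. Apply (3) to subclusters whose size is a small multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, giving the remaining players zero payoff and no influence. This yields $T_0(\varepsilon)=\Omega\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{M-1}\big)$.

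### 3.2 Upper Bounds

*Proof of Theorem 1(a).*

1) *Sparsity.* The polytope in Step 2 is defined by nonnegativity and $D_m$ equations: one for the total mass and $A^k-1$ for each marginal. Thus $|S_m|\le D_m$, and Step 3 takes at most $\sum_m\bar A_mD/D_m\le MD$ periods.

2) *Existence of a cut.* Draw $\mathbf a$ from $\nu_1\otimes\dots\otimes\nu_M$. For $k\in C_m$, the action $a^k$ has law $\sigma^k$ and is independent of $\mathbf a^{-C_m}$. By (2), the global payoffs contribute zero to the mean of $\langle y,R(\mathbf a)\rangle$.

Also by (2), $L_m$ has mean zero under $\bigotimes_{k\in C_m}\sigma^k$. This distribution is feasible in Step 2, so $\mathbb E_{\nu_m}L_m\le0$. Hence $\langle y,R(\mathbf a_t)\rangle\le0$. The next step uses only the weaker bound
$$\langle y,R(\mathbf a_t)\rangle\le\varepsilon/2.\tag{4}$$

3) *Termination.* Grünbaum's theorem [11] states that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. By (4), $\operatorname{vol}Y_t\le(1-1/e)\operatorname{vol}Y_{t-1}$. The final set therefore has volume less than $(\varepsilon/20)^{r-1}\operatorname{vol}Y$.

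Let $z$ be the minimum in Step 5. By the minimax theorem,
$$z=\max_{y\in Y}\min_t\langle y,R(\mathbf a_t)\rangle .$$
Suppose $z\ge\varepsilon$, with maximizer $y^*$, and put $\theta=\varepsilon/20$. Every point of $(1-\theta)y^*+\theta Y$ has inner product at least $(1-\theta)\varepsilon-4\theta\ge3\varepsilon/4$ with every $R(\mathbf a_t)$. This set survives all cuts and has volume $\theta^{r-1}\operatorname{vol}Y$, a contradiction. Thus $z<\varepsilon$.

4) *Exactness.* In a $b$-bit game, $2^bz$ is the value of a linear program which, after adding slack variables, has $r+1$ equations with integer coefficients of magnitude at most $2^{b+2}$. By Cramer's rule, $z>0$ implies
$$z\ge\varepsilon_0:=\frac{2^{-b}}{(r+1)!\,2^{(b+2)(r+1)}}.$$
Running the algorithm with $\varepsilon=\varepsilon_0$ therefore gives $z\le0$. Finally, $\log(1/\varepsilon_0)=O(r(b+\log r))$. □

*Proof of Theorem 2(a).* Replace Step 2 by the following construction in each cluster. Every player starts with the mass vector $\sigma^k$. When each player has total mass $w$ left, each selects an action holding at least $w/2$. Give the resulting joint action weight $w/2$, and subtract $w/2$ from the selected entries. After $J=\lceil\log(4/\varepsilon)\rceil$ rounds, add the remaining weight, at most $\varepsilon/4$, to the first joint action.

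The resulting $\nu_m$ has at most $J$ atoms, and its marginals satisfy $|\nu^k(i)-\sigma^k(i)|\le\varepsilon/4$. There are no local payoffs, so (2) gives
$$\mathbb E\langle y,R\rangle=\sum_k\sum_{i\ne j}\big(\nu^k(i)-\sigma^k(i)\big)\,y^k_{ij}\;\mathbb E\big[U^k_g(j,\cdot)-U^k_g(i,\cdot)\big]\le\varepsilon/2$$
under $\bigotimes_m\nu_m$. Thus (4) holds, and part 3 above applies with $r=2Ms$. Each iteration takes at most $2MJ^{M-1}$ periods. □

### 3.3 Hiding a Sink in a Grid

Let $\Omega=\prod_{m=1}^M\{0,\dots,q_m-1\}$, where $q_1\ge1$ and $q_m\ge2$ for $m\ge2$. Put $G=\prod_mq_m$ and $Q=\sum_mq_m$. An *$m$-line* is obtained by fixing all coordinates except the $m$-th.

A *field with sink $v\in\Omega$* is a tuple $\gamma=(\gamma_1,\dots,\gamma_M)$ of integer-valued functions on $\Omega$ such that:

- **(F1)** $\gamma_m$ sums to zero on every $m$-line;
- **(F2)** $\sum_m\gamma_m(u)=1-G\,\mathbb I\{u=v\}$ for every $u\in\Omega$.

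Write $\|\gamma\|=\max_{m,u}|\gamma_m(u)|$. A *probe in direction $m$* names an $m$-line and returns the values of $\gamma_m$ on it.

**Lemma 1.** *There is an integer $\Gamma$ with $G\le\Gamma=O(G^3)$ for which the following holds. Let $\gamma$ be uniform on the fields with $\|\gamma\|\le\Gamma$. A deterministic adaptive algorithm making at most $G/(12Q)$ probes in each direction probes the 1-line through the sink with probability at most $3/10$.*

*Proof.*

1) *Choice of $\Gamma$.* Let $X_t$ be the set of fields of norm at most $tG$. The formula
$$\gamma_m(u)=\big(1-q_m\mathbb I\{u_m=v_m\}\big)\prod_{j<m}q_j\mathbb I\{u_j=v_j\}$$
defines a member of $X_1$, since the sum over $m$ telescopes. On the other hand, $|X_t|\le(2tG+1)^{MG}$, and $M\le1+\log G$. Hence $|X_t|$ cannot grow by a factor $10/9$ at every step up to a large constant multiple of $G^2$.

Choose $t\ge2$ with $t=O(G^2)$ and $|X_{t-1}|\ge\frac9{10}|X_t|$. Put $\Gamma=tG$, $X=X_t$ and $X^\circ=X_{t-1}$.

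2) *A large unexplored set.* Let $\tau$ be a history of probes and answers. Call two points *linked* if a chain of unprobed lines joins them.

Join two independent uniform points by correcting their coordinates in order. The $m$-th line used is uniform among the $G/q_m$ lines of direction $m$. The points are therefore linked with probability at least
$$1-\sum_m\frac{G}{12Q}\cdot\frac{q_m}G=\frac{11}{12}.$$
So one class of linked points has at least $11G/12$ members. Remove from this class the at most $G/12$ points on probed 1-lines, and call the result $S(\tau)$. Then $|S(\tau)|\ge5G/6$. Initially $S=\Omega$, and $S$ only shrinks along a run, because at most one class can contain more than half of the points.

3) *Moving the sink.* Given $v,v'\in S(\tau)$, fix a shortest chain of unprobed lines from $v$ to $v'$. For each step from $u$ to $u'$ along an $m$-line, add $G$ to $\gamma_m(u)$ and subtract $G$ from $\gamma_m(u')$.

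This preserves (F1) and all answers in $\tau$, and moves the sink from $v$ to $v'$. No line is used twice, so the norm grows by at most $G$. The map is a translation, hence injective.

Let $X(\tau)$ be the set of fields in $X$ consistent with $\tau$. Let $X^\circ(\tau,v)$ be the set of those that lie in $X^\circ$ and have sink $v$. Averaging over $v'\in S(\tau)$ gives
$$|X^\circ(\tau,v)|\le\frac{6}{5G}\,|X(\tau)|\qquad\text{for }v\in S(\tau).\tag{5}$$

4) *Counting.* Let $\Delta(\tau)$ be the set of points removed from $S$ by the probe that follows $\tau$. It is determined by $\tau$, because $S$ depends only on which lines have been probed. Along any run, the sizes $|\Delta(\tau)|$ sum to at most $G/6$. By (5), the number of fields in $X^\circ$ whose sink ever leaves $S$ is
$$\sum_\tau\sum_{v\in\Delta(\tau)}|X^\circ(\tau,v)|\le\frac6{5G}\sum_{\gamma\in X}\ \sum_{\tau\text{ occurring on }\gamma}|\Delta(\tau)|\le\frac{|X|}5.$$
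Probing the 1-line through the sink forces the sink out of $S$. Since $|X\setminus X^\circ|\le|X|/10$, the lemma follows. □

The next lemma converts this search problem into an equilibrium problem. One player, the *auditor*, has a preferred action that is visible only near the sink. This defeats procedures that try to cover the sink by spreading their output widely.

**Lemma 2.** *Fix $k_0\in C_1$, a number $W\ge1$, and mixed actions $\sigma^k$ for $k\ne k_0$. Suppose that each field $\gamma$ with $\|\gamma\|\le\Gamma$ and each $\beta\in\{0,1\}$ define a game with payoffs $U^k=V^k/W$, subject to the following conditions.*

*(i) Local payoffs do not depend on $(\gamma,\beta)$, and $V^k$ does not depend on $\beta$ for $k\ne k_0$.*

*(ii) $V^{k_0}(\mathbf a)=\mathbb I\{\mathbf a\in E,\ a^{k_0}=\beta\}$, where membership in $E$ depends only on $\gamma$ and $\mathbf a^{-C_1}$.*

*(iii) Each profile $\mathbf a$ specifies, independently of $\gamma$, at most $\ell$ probes in each direction. Their answers determine $V^k(\mathbf a)$ for all $k\ne k_0$. If $\mathbf a\in E$, they include the 1-line through the sink.*

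*(iv) The function*
$$H(\mathbf a)=\sum_{k\ne k_0}\big[V^k(\sigma^k,\mathbf a^{-k})-V^k(\mathbf a)\big]$$
*satisfies $H\ge1/2$ outside $E$, and $H\ge-W$ everywhere.*

*If $0\le\varepsilon\le1/(20NW^2)$, a procedure that announces a member of $\mathcal C_\varepsilon$ with probability at least $2/3$ in each of these games needs more than $G/(12Q\ell)$ periods.*

*Proof.* Let $\pi\in\mathcal C_\varepsilon$. For each action $j$,
$$\mathbb E_\pi\big[U^k(j,\mathbf a^{-k})-U^k(\mathbf a)\big]=\sum_{i\ne j}\mathbb E_\pi R^k_{ij}\le A^k\varepsilon.$$
Hence $\mathbb E_\pi H\le NW\varepsilon\le1/4$. By (iv), $\frac12-(W+\frac12)\pi(E)\le\frac14$, so $\pi(E)\ge1/(6W)$. The auditor's constraints give
$$\pi\big(E\cap\{a^{k_0}\ne\beta\}\big)\le NW\varepsilon\le\frac1{20W}.$$
If this held for both values of $\beta$, we would have $\pi(E)\le1/(10W)$. Thus, for fixed $\gamma$, no distribution is a correlated $\varepsilon$-equilibrium of both games.

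Now take a procedure using at most $G/(12Q\ell)$ periods and fix its random choices. Draw $\gamma$ as in Lemma 1 and $\beta$ independently and uniformly. Simulate the procedure by probes, always reporting payoff zero for the auditor.

With probability at least $7/10$, the simulation never probes the 1-line through the sink. By (iii), it then coincides with the true run for both values of $\beta$, and its output is wrong for at least one of them. The failure probability is at least $7/20>1/3$. Averaging over the procedure's random choices completes the proof. □

### 3.4 Lower Bounds

*Proof of Theorem 1(b).* Give the $m$-th coordinate of the grid to cluster $m$. The difficulty is that many of its members may be active at once. We separate their effects by scale.

1) *The grid.* Let $k_0$ have $A_{\min}$ actions, and renumber the clusters so that $k_0\in C_1$. In cluster $m$, label the pairs $(k,i)$ with $k\ne k_0$ and $i\ne0$ by $d=1,\dots,q_m-1$. Then $q_m=D_m$ for $m\ge2$, and $q_1=D_1-A_{\min}+1\ge D_1/A_{\min}$. Hence $D/A_{\min}\le G\le D$ and $Q\le N$.

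For the label $d$ of $(k,i)$, set $x_{m,d}=\mathbb I\{a^k=i\}$. Also set $x_{m,0}=1$. Map each profile to $u=u(\mathbf a)\in\Omega$, where $u_m$ is the largest $d$ with $x_{m,d}=1$. Write $|u|=\sum_mu_m$.

2) *The game.* Let $\rho$ be the least power of two with $\rho\ge4M\Gamma$, and put $W=\rho^{Q+1}$. All local payoffs are zero. A player $k\ne k_0$ in $C_m$ receives $0$ for action $0$. For the action with label $d$, the player receives
$$V^k(\mathbf a)=-\rho^{\,d+|u|-u_m}\,\gamma_m(d,u_{-m}).$$
This depends only on $a^k$ and $\mathbf a^{-C_m}$, and has magnitude at most $W$.

Let $\sigma^k$ put mass $\rho^{-d}$ on the action with label $d$ and the remaining mass on action $0$. Define
$$E=\{\mathbf a:u_m(\mathbf a)=v_m\text{ for all }m\ge2\},$$
and give the auditor the payoff in Lemma 2. Conditions (i)–(iii) hold with $\ell=1$, by probing the $M$ lines through $u(\mathbf a)$.

3) *The total regret.* Direct substitution, followed by (F1), gives
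$$H(\mathbf a)=\sum_m\rho^{|u|-u_m}\sum_{d\ge1}(\rho^dx_{m,d}-1)\,\gamma_m(d,u_{-m})=\rho^{|u|}\sum_m\sum_{d=0}^{u_m}\rho^{d-u_m}x_{m,d}\,\gamma_m(d,u_{-m}).$$
In the last inner sum, the term $d=u_m$ equals $\gamma_m(u)$. The other terms total at most $\Gamma/(\rho-1)\le1/(2M)$ in magnitude. By (F2),
$$H(\mathbf a)=\rho^{|u|}\big(1-G\,\mathbb I\{u=v\}+\eta\big),\qquad|\eta|\le1/2.$$
Thus $H\ge1/2$ outside $E$, and $H\ge-G\rho^Q\ge-W$ everywhere. This is (iv).

4) *Parameters.* We have $\log W=O(N\log D)$, so $20NW^2\le D^{cN}$ for large $c$. All payoffs are multiples of $1/W$, and $W$ is a power of two. Lemma 2 gives the bound $G/(12Q)\ge D/(12NA_{\min})$.

For $M$ clusters of $s$ two-action players, $G=s(s+1)^{M-1}$ and $Q\le M(s+1)$. This gives the lower bound in (3). □

*Remark 3.* For singleton clusters of two-action players, one may instead use $V^k(\mathbf a)=-2a^k\gamma_m(1,u_{-m})$, with $\sigma^k$ uniform. Then $H=\sum_m\gamma_m(u)$ exactly, and $W$ can be the least power of two above $2\Gamma$. The bound $2^{K-1}/(24K)$ therefore holds for exact equilibria with $O(K)$-bit payoffs, the regime of [6].

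*Proof of Theorem 2(b).* We now avoid the separation of scales. Local payoffs will instead penalize a cluster in which many members are active.

1) *The grid.* Take $q_m=s$ for all $m$, so $G=s^M$ and $Q=Ms$. Label $s-1$ players of each cluster by $d=1,\dots,s-1$, and denote their actions by $x_{m,d}$. The unlabeled player of $C_1$ is the auditor. The other unlabeled players have zero payoff and uniform $\sigma^k$. For labeled players, let $\sigma^k(1)=1/s$.

Put $Z=M\Gamma G^2$ and $W=Z+1$. Let $h$ be the least positive integer with $h!\ge2MW$. Since $h!\ge2^{h-1}$, we have $h=O(M\log s)$.

Let $B_m=\{0\}\cup\{d:x_{m,d}=1\}$, and call cluster $m$ *crowded* if $|B_m|>h$. Under independent play of the $\sigma^k$, this has probability
$$\kappa\le\binom{s-1}{h}s^{-h}\le\frac1{h!}.$$

2) *Local payoffs.* Define $F_m=W\big(\mathbb I\{\text{cluster }m\text{ is crowded}\}-\kappa\big)$. Give player $(m,d)$ the local payoff
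$$V_l^{(m,d)}=-\mathbb E_\sigma\big[F_m\mid x_{m,1},\dots,x_{m,d}\big].$$
This has magnitude at most $W$. The player's local contribution to $H$ is
$$\mathbb E_\sigma[F_m\mid x_{m,1},\dots,x_{m,d}]-\mathbb E_\sigma[F_m\mid x_{m,1},\dots,x_{m,d-1}].$$
These contributions telescope, so the local part of $H$ is $\sum_mF_m$. Since $MW\kappa\le1/2$, this sum is always at least $-1/2$. It is at least $W-1/2$ if some cluster is crowded.

3) *Global payoffs.* Set $\psi_m(0)=1$, and $\psi_m(d)=s\,x_{m,d}$ for $d\ge1$. Let $\chi_m$ be the indicator that no cluster other than $m$ is crowded. Define
$$V_g^{(m,d)}=-\chi_m\,\psi_m(d)\sum_{u_{-m}}\gamma_m(d,u_{-m})\prod_{m'\ne m}\psi_{m'}(u_{m'}).$$
This depends only on the player's own action and on the other clusters, and has magnitude at most $\Gamma G^2\le W$. Put
$$E=\{\mathbf a:\chi_1=1\text{ and }v_m\in B_m\text{ for all }m\ge2\},$$
and give the auditor the payoff in Lemma 2.

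For each $m$ with $\chi_m=1$, probe the $m$-lines whose other coordinates lie in $\prod_{m'\ne m}B_{m'}$. Conditions (i)–(iii) then hold with $\ell=h^{M-1}$.

4) *The total regret.* Let $\Psi(u)=\prod_m\psi_m(u_m)\in[0,G]$. Averaging the action of player $(m,d)$ over $\sigma^k$ replaces $\psi_m(d)$ by $1$. By (F1), the global part of $H$ is therefore
$$H_g=\sum_m\chi_m\sum_{u\in\Omega}\gamma_m(u)\Psi(u).$$
In particular $|H_g|\le Z$, so $H\ge-Z-1/2\ge-W$ everywhere. If some cluster is crowded, then $H\ge W-1/2-Z=1/2$.

Suppose no cluster is crowded and $\mathbf a\notin E$. Then $\Psi(v)=0$, and (F2) gives
$$H_g=\sum_u\Psi(u)\ge\Psi(0,\dots,0)=1.$$
Again $H\ge1/2$, which establishes (iv).

Finally, $N=2Ms$ and $W=O(Ms^{5M})$, so $20NW^2\le s^{cM}$ for large $c$. Lemma 2 gives the bound $G/(12Q\ell)=(s/h)^{M-1}/(12M)$. □

## 4 Numerical Example

Take $60$ two-action players, so that there are $2^{60}\approx1.2\times10^{18}$ profiles. Table 1 evaluates the bounds for four partitions. The entries come from the formulas above, not from simulation.

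**Table 1.** Effect of the partition

| $M$ | $s$ | $D$ | Upper bound on periods per iteration | Lower bound on total periods, exact equilibrium |
|---|---|---|---|---|
| 3 | 20 | $9{,}261$ | $2{,}646$ | $6$ |
| 6 | 10 | $1.8\times10^{6}$ | $2.0\times10^{6}$ | $1.1\times10^{3}$ |
| 20 | 3 | $1.1\times10^{12}$ | $1.1\times10^{13}$ | $5.7\times10^{8}$ |
| 60 | 1 | $1.2\times10^{18}$ | $7.0\times10^{19}$ | $4.0\times10^{14}$ |

For $\varepsilon=10^{-100}$, Algorithm 1 performs at most $83{,}972$ iterations. With three clusters it therefore finishes in fewer than $2.3\times10^8$ periods, whatever the payoffs. With singleton clusters, no procedure for exact equilibria improves on exhaustive play by more than a factor $48K$.

## 5 Conclusion

We determined, up to polynomial factors, how the partition governs the number of periods a controller needs to find an exact correlated equilibrium of a game with polynomially many payoff bits. Within a cluster the numbers of actions add, and across clusters they multiply. For three or more large clusters of two-action players, known local payoffs can also make inverse-polynomial precision much more expensive. Two questions remain open: whether the factor of order $s\log(1/\varepsilon)$ between the two sides of (3) can be removed for fixed $M$, and whether the upper bounds can be attained without a controller.
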